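# Even matrix models have the same finite-time dynamics in every basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real symmetric $N\times N$ matrix with two confining even polynomial potentials. One acts on the eigenvalues and the other on the components in an orthonormal basis. Parisi conjectured that the basis of matrix entries and a random basis give the same Langevin dynamics when $N\to\infty$. We ask which other bases do, and prove that all of them do. For Gaussian initial data, at any temperature and any fixed time, the limit exists and is reached uniformly in the basis. For convex potentials of degree at least four the limiting free energy is also independent of the basis, and is given by the annealed formula. For a quartic double well at low temperature it depends on the basis.

## 1 Introduction

The solution of the one-matrix model [1] rests on rotational invariance, which is lost when a potential acts on the individual entries. Cugliandolo, Kurchan, Parisi and Ritort [2] and Parisi [3] proposed to study such a model by inserting a random orthogonal transformation $O$ between the two potentials. This gives a family of models, of which only $O=1$ and the typical member were considered. Our subject is the whole family.

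Let $\mathcal S$ be the space of real symmetric $N\times N$ matrices, of dimension $n=N(N+1)/2$, with scalar product $x\cdot y=\frac12\operatorname{Tr}xy$. We write $|x|$ for the Euclidean norm and $\|x\|$ for the operator norm. The standard basis consists of the matrices $E_{ik}+E_{ki}$ ($i<k$) and $\sqrt2E_{ii}$. An orthogonal transformation $O$ of $\mathcal S$ sends it to an arbitrary orthonormal basis $(e_a)$. We put $x_a=x\cdot e_a$ and

$$H_O(x)=\sum_{a=1}^n f(x_a)+\frac N2\operatorname{Tr}h(x/\sqrt N). \tag{1}$$

Throughout, $f$ and $h$ are nonconstant **even polynomials with positive leading coefficients**. Up to normalizations, including that of the diagonal, (1) is the family of [3].

The Langevin equation is

$$dx=-\nabla H_O(x)\,dt+\sqrt{2T(t)}\,dW,\qquad x(0)=\sigma\eta. \tag{2}$$

Here $W$ is a standard Brownian motion in $\mathcal S$, $\eta$ is an independent standard Gaussian vector, $\sigma\ge0$, and the temperature $T(t)\ge0$ is continuous. An *observable* is a quantity

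$$\mathcal A=\frac1n\sum_aP\big(x_a(t_1),\dots,x_a(t_k)\big)\quad\text{or}\quad\mathcal A=\frac1N\operatorname{Tr}P\big(x(t_1)/\sqrt N\big),$$

where the polynomial $P$ and the times do not depend on $N$. Observables determine the energy density and the correlation functions.

Section 4.4 of [3] conjectures that $O=1$ and a random $O$ have the same dynamical expectation values, although the first has a crystal and the second a glass at low temperature. One may ask which $O$ behave like the random one. Could a well chosen basis, for instance, guide the system to a crystal? It cannot.

**Theorem 1.** *For every observable of (2) there is a number $\langle\mathcal A\rangle$ such that*

$$\lim_{N\to\infty}\ \sup_O\ \mathbb E\,\big|\mathcal A-\langle\mathcal A\rangle\big|=0 .$$

This contains the conjecture. If the further limit $t\to\infty$ exists for one sequence of bases, it exists for all of them and has the same value.

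The uniformity in $O$ also gives a method for equilibrium. If $Z_O(\beta)=\int e^{-\beta H_O}dx$ has the same exponential growth for every $O$, we may replace it by its average over $O$. Put

$$\varphi_L(R)=\log\int_{\mathbb R}e^{-\beta f(z)-Rz^2/2}dz,\qquad \varphi_E(R)=\lim_{N\to\infty}\frac1n\log\int_{\mathcal S}e^{-\frac{\beta N}2\operatorname{Tr}h(x/\sqrt N)-R|x|^2/2}dx,$$

and $s_\bullet(G)=\inf_{R\in\mathbb R}[\varphi_\bullet(R)+RG/2]$. The labels $L$ and $E$ stand for local and eigenvalue, and $\bullet$ stands for either.

**Theorem 2.** *If $f$ and $h$ are also convex and of degree at least four, then for every $\beta>0$, uniformly in $O$,*

$$\lim_{N\to\infty}\frac1n\log Z_O(\beta)=\max_{G>0}\Big[s_L(G)+s_E(G)-\tfrac12\log(2\pi eG)\Big]. \tag{3}$$

The stationarity conditions of (3) are

$$G=-2\varphi_L'(R_L)=-2\varphi_E'(R_E)=\frac1{R_L+R_E}.$$

These are the equations found in [3] by resumming perturbation theory. Thus in the convex case they receive no non-perturbative correction, in any basis. Convexity cannot simply be dropped.

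**Theorem 3.** *Let $f(z)=g_L(z^2-q)^2$ and $h(u)=g_E(u^2-q)^2$, with $g_L,g_E,q>0$. There are $e_*,C>0$ such that the following holds for each $\beta\ge2$ as $N\to\infty$.*

- *For $O=1$, $\ \liminf n^{-1}\log Z_O(\beta)\ge-C\log\beta$.*
- *For Haar distributed $O$, with probability tending to one, $\min H_O\ge e_*n$ and $n^{-1}\log Z_O(\beta)\le C-e_*\beta$.*

The comparison of deterministic and random rotations goes back to [4]. For quadratic interactions it has been proved for iterative algorithms [5, 6, 7] and for Langevin dynamics [8]. These results need delocalization hypotheses, as they must, since a diagonal coupling leaves the spins independent.

Spectral nonlinearities have been treated when a Haar matrix [9] or a matrix with independent entries [10] is applied at each step. The closest work is that of Chen and El Alaoui [11]. They take independent GOE matrices in place of the $e_a$, and find Gaussian variables on one side and semicircular variables on the other. For the standard basis there is a conjectural state evolution in [12], and a formal expansion of a related free energy in [13]. A statement valid in every basis is the semicircle law for $\sum z_ae_a$ with *independent* signs $z_a$, which follows from [14]. Here the components interact strongly and nothing is assumed about the basis.

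In section 2 we estimate the diagrams. In section 3 we deduce that the fields of the theory have both a Gaussian and a semicircular description. Section 4 proves Theorem 1 and gives closed equations for the discretized dynamics. Section 5 proves Theorems 2 and 3 and a geometric corollary. Section 6 contains the conclusions.

## 2 The diagrammatic expansion

The two potentials produce the *local* and *spectral* vertices

$$V_L(x^1,\dots,x^k)=\sum_ax^1_a\cdots x^k_a,\qquad V_E(x^1,\dots,x^k)=\tfrac12N^{1-k/2}\operatorname{Tr}(x^1\cdots x^k).$$

A *diagram* $\Gamma$ is a finite connected graph whose vertices are of these two types and have positive even degree. Loops and multiple lines are allowed, and the ends of lines at a spectral vertex are cyclically ordered. The value of $\Gamma$ is obtained by putting $\sum_ae_a\otimes e_a$ on each line. A vertex of degree two is the scalar product, so it can be inserted or erased freely. Since all degrees are even, every cut contains an even number of lines. In particular a diagram has no bridge.

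A line *carries* an operator $K$ on $\mathcal S$ if we put $\sum_ae_a\otimes Ke_a$ on it. With $K$ on one marked line the value has the form $\Gamma(K)=\operatorname{tr}(\Sigma K)$, where $\Sigma$ is the two-leg diagram obtained by opening that line. We write $\|K\|_1$ for the trace norm. The symbol $\varepsilon_N$ denotes any quantity bounded in modulus by $CN^{-1/2}(\log N)^C$, with $C$ depending only on the diagram.

**Proposition 1.** *Each diagram has a weight $w(\Gamma)$, independent of $N$, of $O$ and of the marked line, such that $\|\Sigma-w(\Gamma)I\|_1=n\varepsilon_N$. Moreover:*

*(a) If some line joins a local to a spectral vertex and belongs to no cut of two lines, then $w(\Gamma)=0$.*

*(b) If a cut of two lines has sides $U$ and $U'$, then $w(\Gamma)=w(\Gamma_U)w(\Gamma_{U'})$. Here each side is closed by joining its two loose ends.*

For $O=1$ this is the rule of [3] that the two interactions mix only through self-energy insertions. For general $O$ we cannot count index loops, so we start from a bound which does not use them.

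We shall use the following standard fact. Suppose that a random $y\in\mathcal S$ satisfies $\mathbb P(|y\cdot v|>r)\le2e^{-r^2/C}$ for all unit vectors $v$ and all $r$. Then

$$\mathbb E|y_a|^p\le C_p,\qquad\mathbb E\|y/\sqrt N\|^p\le C_p,\qquad\mathbb E\max_a|y_a|^2=O(\log N). \tag{4}$$

The second bound is a union bound over a $\frac14$-net of the unit sphere of $\mathbb R^N$, and the third is a union bound over $a$.

Now allow some arguments of the vertices to be fixed vectors, called *sources*. The *size* of a source $y$ is $\max_a|y_a|$ at a local vertex and $\|y\|/\sqrt N$ at a spectral vertex.

**Lemma 1.** *Consider a connected graph without bridges, with local and spectral vertices of any degrees and with sources. Let one line carry $K$, and let the others carry operators of norm at most one. Then the modulus of the value is at most $C(\log N)^C\|K\|_1$ times the product of the sizes of the sources.*

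For local vertices alone, bounds of this kind are due to Mingo and Speicher [15].

*Proof.* We may assume that all sizes are at most one. A vertex with only two free arguments is then a bilinear form of norm at most one. For a spectral vertex this follows from $\frac12|\operatorname{Tr}(xPyQ)|\le\|P\|\|Q\||x||y|$. This proves the lemma when the graph is a cycle.

A connected graph without bridges can be built from any of its cycles by adding ears. An ear is a path, possibly closed, whose ends are old vertices and whose interior vertices are new. Start from a cycle through the line carrying $K$, and use induction on the number of ears.

The interior vertices of the last ear have two free arguments. That ear is therefore equivalent to one line carrying an operator $K'$ of norm at most one. For a standard Gaussian vector $\eta$,

$$\sum_ae_a\otimes K'e_a=\mathbb E\;\eta\otimes K'\eta .$$

So the value is the expected value of the graph without this ear and with two more sources, $\eta$ and $K'\eta$. By (4), the expected product of their sizes is $O(\log N)$. ∎

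*Proof of Proposition 1.* By duality we must show that $\Gamma(K)=w\operatorname{tr}K+n\varepsilon_N$ for all $K$ of norm at most one. Taking $K=I$ then shows that $w$ does not depend on the marked line. There are four cases.

*All vertices are local.* The opened diagram is connected, so all its indices are equal and $\Sigma=I$.

*All vertices are spectral.* Then $\Sigma$ does not depend on $O$, and it commutes with conjugation by orthogonal $N\times N$ matrices. By Schur's lemma it is a multiple of the identity on traceless matrices. Its norm is at most $C(\log N)^C$ by Lemma 1, so the one remaining direction is negligible. It remains to compute the trace. We have

$$\sum_a(e_a)_{ij}(e_a)_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$

With $v$ vertices, the usual count gives $\operatorname{tr}\Sigma=2^{-v}\sum N^\chi$. The sum is over finitely many connected surfaces, of Euler characteristic $\chi\le2$. Hence $\operatorname{tr}\Sigma/n=w+O(1/N)$.

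*There is a line $\ell$ as in (a).* Removing $\ell$ leaves a connected graph without bridges. Write $\Gamma(K)$ as a sum over the index $a$ of $\ell$, with $e_a$ at the local end. In each term the two ends of $\ell$ become sources.

The source at the spectral end has Euclidean norm at most one, even if $\ell$ is the marked line. Its size is therefore at most $\sqrt{2/N}$. The source $e_a$ at the local end has size one, and it forces all other arguments of that vertex to have index $a$. So we may insert the projection on $e_a$ in another line at that vertex without changing the value. That line now carries an operator of trace norm at most one. By Lemma 1 each of the $n$ terms is $\varepsilon_N$. This proves (a).

*There is a cut of two lines.* Every diagram not covered so far has one. Both sides are connected, since there is no bridge. Name them so that the marked line is not inside $U$, and use induction on the number of vertices.

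The side $U$ acts on the new line of $\Gamma_{U'}$ as an operator $w(\Gamma_U)I+\Delta$, with $\|\Delta\|_1=n\varepsilon_N$. By Lemma 1 the contribution of $\Delta$ is $n\varepsilon_N$. Hence

$$\Gamma(K)=w(\Gamma_U)\,\Gamma_{U'}(K)+n\varepsilon_N=w(\Gamma_U)w(\Gamma_{U'})\operatorname{tr}K+n\varepsilon_N .$$

This computation applies to any cut of two lines, so it also proves (b). ∎

The third case explains why the basis does not matter. A local vertex selects a single basis matrix, and every basis matrix has operator norm at most $\sqrt2$, far below the scale $\sqrt N$ of the spectrum.

## 3 Two equivalent descriptions

To go beyond perturbation theory we need non-polynomial functions. Define

$$\phi_L(x^1,\dots,x^k)=\sum_a\phi(x^1_a,\dots,x^k_a)\,e_a,\qquad\psi_E(x)=\sqrt N\,\psi(x/\sqrt N).$$

We also use the second notation for self-adjoint polynomials in several noncommuting variables. All polynomials have real coefficients.

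The maps $\phi_L$ and $\psi_E$ have the Lipschitz constants of $\phi$ and $\psi$. In one variable they also inherit a one-sided bound $(\psi(u)-\psi(v))(u-v)\ge-\kappa(u-v)^2$. For $\psi_E$, both facts follow by taking matrix elements of $\psi_E(x)-\psi_E(y)$ between eigenvectors of $x$ and eigenvectors of $y$.

Let $\eta_0,\eta_1,\dots$ be independent standard Gaussian vectors in $\mathcal S$. A *field* is an $\mathcal S$-valued function of them, given for each $N$ and $O$. We use the seminorm

$$\mathcal N(x)^2=\limsup_{N\to\infty}\ \sup_O\ \frac1n\mathbb E|x|^2,$$

and identify fields at distance zero. All limits in this section are uniform in $O$.

For odd $k$, define $[x^1,\dots,x^k]_\bullet$ by

$$[x^1,\dots,x^k]_\bullet\cdot y=V_\bullet(x^1,\dots,x^k,y).$$

This is the componentwise product, or the symmetric part of the normalized matrix product.

We define *trees* recursively. Each $\eta_i$ is a tree, called a leaf. A tree is *$\bullet$-simple* if it is a leaf or if its root is not of type $\bullet$. If $k\ge3$ is odd and $t_1,\dots,t_k$ are $\bullet$-simple, then $[t_1,\dots,t_k]_\bullet$ is a tree with root of type $\bullet$. If we allow $k=1$, every tree has a unique expression of this form, for either choice of $\bullet$. The use of trees and their Wick products is modelled on the treatment of Wigner matrices in [16].

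A tree $t$ is a homogeneous polynomial of odd degree in the $\eta_i$. Let $\hat t$ be its Wick ordering, and let $\mathcal W$ be the linear span of the fields $\hat t$.

By Wick's theorem, $\mathbb EV_\bullet(\hat t_1,\dots,\hat t_m)$ is a sum of diagrams. The trees are attached to a central vertex, and leaves with equal labels are paired, never within one tree. For odd $m$ the sum is empty. By Proposition 1 the limit

$$c(t,t')=\lim n^{-1}\mathbb E\,\hat t\cdot\hat t'$$

exists, and it is a positive semidefinite kernel.

**Lemma 2.** *Suppose that $t_1,\dots,t_m$ are $\bullet$-simple and the central vertex has type $\bullet$. A diagram of this sum has weight zero unless the trees are matched in couples, with every leaf paired to a leaf of the partner tree. Consequently*

$$\lim\frac1n\mathbb EV_\bullet(\hat t_1,\dots,\hat t_m)=\sum_\pi\prod_{\{i,j\}\in\pi}c(t_i,t_j), \tag{5}$$

*where $\pi$ runs over all pairings for $\bullet=L$, and over the noncrossing pairings for $\bullet=E$.*

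*Proof.* Take a diagram of nonzero weight, with centre $v$. Regard each pair of leaves as one vertex of degree two, shared by two trees. Every line then belongs to exactly one tree. Group the trees into classes connected by shared leaves. In a given class choose a tree $t$ with the largest number of leaves. If $t$ is a leaf, the class is a couple.

Otherwise the root $r$ of $t$ and the centre have different types. By (a), the line $rv$ and some other line $\ell$ form a cut.

The line $\ell$ cannot belong to $t$. If it did, we could descend from $r$ to a leaf while avoiding $\ell$, because $r$ has at least three children. We could then reach $v$ through the other tree containing that leaf, without crossing the cut.

So $\ell$ belongs to another tree $t'$, and all leaves of $t$ are on the side of $r$. Each of them is joined to $v$ through the second tree which contains it, and that path must use $\ell$. Hence all leaves of $t$ are shared with $t'$. By maximality $t'$ has no other leaves, and the class is a couple.

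Each couple is attached to the centre by two lines. By (b), after summing over its internal pairings, it contributes $c(t_i,t_j)$. What remains is the central vertex with loops given by $\pi$. Its weight is $1$ in the local case. In the spectral case Wigner's count gives $1$ if $\pi$ is noncrossing and $0$ otherwise. ∎

Let $(\xi_t)$ be a centred Gaussian family with covariance $c$, indexed by the $L$-simple trees. Let $(s_t)$ be a semicircular family with covariance $c$, indexed by the $E$-simple trees, in an algebra with trace $\tau$. The right side of (5) gives their moments. Using the two expressions of a tree $t$, put

$$J_L\hat t={:}\xi_{t_1}\cdots\xi_{t_k}{:}\quad\text{if }t=[t_1,\dots,t_k]_L,\qquad J_E\hat t=\operatorname{Re}\,{:}s_{t_1}\cdots s_{t_k}{:}\quad\text{if }t=[t_1,\dots,t_k]_E .$$

Here $\operatorname{Re}$ is the self-adjoint part, and the colons denote the Gaussian or free Wick product [17]. A Wick product is the ordinary product plus lower terms of the same parity. Moments of Wick products are given by the sum in (5), omitting the pairings with a pair inside one Wick product.

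**Lemma 3.** *The maps $J_L$ and $J_E$ extend to linear isometries from $\mathcal W$ into the two $L^2$ spaces. Let $P$ be an odd polynomial, self-adjoint if $\bullet=E$, and let $t_1,\dots,t_m$ be $\bullet$-simple. Then $P_\bullet(\hat t_1,\dots,\hat t_m)$ belongs to $\mathcal W$, and $J_\bullet$ sends it to $P$ evaluated on the $\xi_{t_i}$ or on the $s_{t_i}$. For either choice of $\bullet$, every element of $\mathcal W$ has this form.*

*Proof.* To each list of $\bullet$-simple trees of odd length associate two fields: $[\hat t_1,\dots,\hat t_k]_\bullet$, and the Wick ordering of $[t_1,\dots,t_k]_\bullet$.

The scalar product of two such fields is a single vertex with both lists as arguments. In the spectral case it is the mean of two vertices, in which the second list is read in the two directions. Lemma 2 applies, and Wick ordering a whole list only removes the diagrams with a couple inside that list.

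The limiting Gram matrix of all these fields is therefore that of the corresponding ordinary and Wick products, with real parts taken in the spectral case. So both families satisfy the same linear relations. Ordinary products and Wick products of odd length span the same space, and the lemma follows. ∎

Call a field *tame* if it is a limit of elements of $\mathcal W$ for $\mathcal N$. The isometries $J_L$ and $J_E$ extend to tame fields.

**Proposition 2.** *Let $x,x^1,\dots,x^k$ be tame, and let $\phi$ and $\psi$ be odd Lipschitz functions. Then $\phi_L(x^1,\dots,x^k)$ and $\psi_E(x)$ are tame, and*

$$J_L\phi_L(x^1,\dots,x^k)=\phi(J_Lx^1,\dots,J_Lx^k),\qquad J_E\psi_E(x)=\psi(J_Ex).$$

*The mean empirical distribution of $(x^1_a,\dots,x^k_a)$ converges weakly to the law of $(J_Lx^1,\dots,J_Lx^k)$. The mean eigenvalue distribution of $x/\sqrt N$ converges weakly to the law of $J_Ex$.*

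*Proof.* All the assertions pass to limits for $\mathcal N$; for the last one we use the Hoffman–Wielandt inequality. So we may assume that the fields are in $\mathcal W$.

Write $x^i=P^i_L(u)$, where $u$ is a list of Wick ordered $L$-simple trees. By (5), the mean empirical distribution of $u_a$ converges in moments to a Gaussian law. This law is determined by its moments, so the integrals of all continuous functions of polynomial growth converge.

Odd polynomials are dense among the odd functions of a Gaussian $L^2$ space. Choose an odd polynomial $Q$ at distance less than $\epsilon$ from $\phi(P^1,\dots,P^k)$. Then $\mathcal N\big(\phi_L(x^1,\dots,x^k)-Q_L(u)\big)<\epsilon$, and Lemma 3 applies to $Q_L(u)$.

Next write $x=P_E(u)$ with $E$-simple trees. By (5), the mean eigenvalue distribution converges in moments to the law of $P(s)$, which has compact support. Approximate $\psi$ within $\epsilon$ on this support by an odd polynomial $Q$. Then $\mathcal N\big(\psi_E(x)-(Q\circ P)_E(u)\big)\le\epsilon$, and Lemma 3 applies again. ∎

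## 4 The dynamics

### 4.1 The large $N$ limit

Consider random matrices $(x^1,\dots,x^k)$, given for each $N$ and $O$. Call them *regular* if their joint law is even and satisfies a logarithmic Sobolev inequality with a constant independent of $N$ and $O$.

We use the following standard properties of this inequality [18, Chapter 5].

- It holds for uniformly log-concave laws, with a constant depending only on the convexity bound.
- It passes to Lipschitz images and to weak limits.
- It implies the Poincaré inequality and Gaussian tails for Lipschitz functions.

In particular regular matrices satisfy (4).

**Lemma 4.** *Let $(x^1,\dots,x^k)$ be regular. Suppose that for every $\epsilon>0$ they can be coupled with tame fields $y^i$ so that $\mathbb E|x^i-y^i|^2\le\epsilon n$ for all $N$ and $O$. Then each observable formed from the $x^i$ converges in $L^1$ to a constant, uniformly in $O$.*

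*Proof.* The mean empirical distributions of the components and of the eigenvalues are within Wasserstein distance $O(\sqrt\epsilon)$ of those of the $y^i$. By Proposition 2 they therefore converge weakly, uniformly in $O$. By (4) their moments converge too. The Poincaré inequality and (4) give $\operatorname{Var}\mathcal A\le C\,\mathbb E|\nabla\mathcal A|^2=O(1/n)$. ∎

*Proof of Theorem 1.* Fix a finite time interval. Since $f''$ and $h''$ are bounded below, the force $F=\nabla H_O=f'_L+h'_E$ satisfies

$$(F(x)-F(y))\cdot(x-y)\ge-\kappa|x-y|^2 \tag{6}$$

for some $\kappa\ge0$ independent of $N$ and $O$. In particular (2) has a unique global solution.

Let $\phi$ and $\psi$ agree with $f'$ and $h'$ on $[-M,M]$, and extend them continuously by constants. The force $F_M=\phi_L+\psi_E$ is Lipschitz and satisfies (6) with the same $\kappa$. Let $x_M(t)$ solve (2) with this force. Its Euler scheme is

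$$x^0=\sigma_0\eta_0,\qquad x^{j+1}=x^j-\delta\,\phi_L(x^j)-\delta\,\psi_E(x^j)+\sigma_{j+1}\eta_{j+1}, \tag{7}$$

where $\sigma_0=\sigma$ and $\sigma_{j+1}^2=2\int_{j\delta}^{(j+1)\delta}T$. By Proposition 2 every $x^j$ is tame. The usual Gronwall estimate gives

$$\mathbb E\big|x^{\lfloor t/\delta\rfloor}-x_M(t)\big|^2\le C_M\,\delta n .$$

For small $\delta$, (6) shows that $x\mapsto x-\delta F_M(x)$ has squared Lipschitz constant at most $1+(2\kappa+1)\delta$. So for $j\delta\le t$ the matrix $x^j$ is an odd function of $(\eta_0,\dots,\eta_j)$, with squared Lipschitz constant at most

$$e^{(2\kappa+1)t}\Big(\sigma^2+2\int_0^tT\Big).$$

Hence the values of $x_M$ at finitely many times are regular, with a constant independent of $M$. By (4) and Markov's inequality, $\mathbb E|F(x_M)-F_M(x_M)|^2\le Cn/M$.

Using (6) once more,

$$\frac d{dt}|x-x_M|^2\le(2\kappa+1)|x-x_M|^2+|F(x_M)-F_M(x_M)|^2 .$$

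Therefore $\mathbb E|x(t)-x_M(t)|^2\le Cn/M$. Letting $M\to\infty$ shows that $(x(t_1),\dots,x(t_k))$ is regular. Taking $M$ large and then $\delta$ small gives the approximation required in Lemma 4. ∎

### 4.2 Closed equations

We have just obtained the limit from (7), by letting $\delta\to0$ and then $M\to\infty$. We now solve (7) at $N=\infty$, assuming that all $\sigma_j>0$.

The completion of $\mathcal W$ is an orthogonal sum $\mathcal H_0\oplus\mathcal H_L\oplus\mathcal H_E$. The three terms are spanned by the leaves, the trees with local root and the trees with spectral root. The map $J_L$ sends $\mathcal H_0\oplus\mathcal H_E$ onto the Gaussian variables and $\mathcal H_L$ into the higher Wick products. The map $J_E$ sends $\mathcal H_0\oplus\mathcal H_L$ onto the semicircular variables and $\mathcal H_E$ into the higher free Wick products.

Define the memory kernels $\Sigma^L$ and $\Sigma^E$ by requiring

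$$r^L_j=\phi_L(x^j)-\sum_{i\le j}\Sigma^L_{ji}x^i,\qquad r^E_j=\psi_E(x^j)-\sum_{i\le j}\Sigma^E_{ji}x^i \tag{8}$$

to be orthogonal to $\eta_0,\dots,\eta_j$. These are triangular systems with diagonal entries $\sigma_i$. By independence the remainders are also orthogonal to the later noises.

Put $z_j=J_Lx^j$ and $b_j=J_Ex^j$, and write $\xi_j=J_L\eta_j$ and $s_j=J_E\eta_j$. Then $z_0=\sigma_0\xi_0$, $b_0=\sigma_0s_0$, and

$$\begin{aligned}z_{j+1}&=z_j-\delta\Big[\phi(z_j)+\sum_{i\le j}\Sigma^E_{ji}z_i+J_Lr^E_j\Big]+\sigma_{j+1}\xi_{j+1},\\ b_{j+1}&=b_j-\delta\Big[\psi(b_j)+\sum_{i\le j}\Sigma^L_{ji}b_i+J_Er^L_j\Big]+\sigma_{j+1}s_{j+1}.\end{aligned} \tag{9}$$

We claim that $r^L_j\in\mathcal H_L$ and $r^E_j\in\mathcal H_E$. Assume this for the earlier times. By (9), $J_Lr^L_j$ is a function of the jointly Gaussian variables

$$u_0=\sigma_0\xi_0,\qquad u_i=\sigma_i\xi_i-\delta J_Lr^E_{i-1}\quad(1\le i\le j).$$

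Its component of Wick degree one is therefore a linear combination of the $u_i$. This component is orthogonal to $\xi_0,\dots,\xi_j$, and $\mathbb Eu_i\xi_l=\sigma_i\delta_{il}$, so it vanishes. Hence $r^L_j\in\mathcal H_L$. The same argument with the second line of (9) gives $r^E_j\in\mathcal H_E$.

So the noise $J_Lr^E$ is Gaussian and independent of $\xi$, while the noise $J_Er^L$ is semicircular and free from $s$. By (8) and Proposition 2, the single spin $z$ determines $\Sigma^L$ and the covariance of $r^L$. The single operator $b$ determines $\Sigma^E$ and the covariance of $r^E$. The equations thus close step by step. They are a dynamical form of the pair of spherical approximations in [3].

## 5 Equilibrium

We need the theorem of Ben Arous and Guionnet, in the form given in [19, Section 2.6]. Let $U$ be a nonconstant even polynomial with positive leading coefficient, and put

$$\Psi_U(\mu)=\iint\log|u-v|\,d\mu(u)d\mu(v)-\int U\,d\mu .$$

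This functional has a unique maximizer among probability measures. Under the weight $\exp(-\frac N2\operatorname{Tr}U(x/\sqrt N))$, the eigenvalue distribution of $x/\sqrt N$ satisfies a large deviation principle at speed $n$, with good rate function $\max\Psi_U-\Psi_U$. The logarithm of the total mass, divided by $n$, tends to $\max\Psi_U+\frac12\log2\pi+\frac34$. For $U=\beta h+Ru^2/2$ this gives $\varphi_E(R)$.

### 5.1 The convex case

*Proof of Theorem 2.* We may take $\beta=1$ and $f(0)=h(0)=0$.

We first show that the limit exists uniformly in $O$. For $0<\lambda\le1$ and $\epsilon>0$, the Hamiltonian $\lambda H_O+\epsilon|x|^2/2$ is again of the form (1). It is uniformly convex, so its Gibbs measure is regular, uniformly in $\lambda$.

Run its Langevin equation at $T=1$ from $0$ and from equilibrium, with the same noise. At time $t$ the two solutions have mean square distance at most $e^{-2\epsilon t}n/\epsilon$. The first is approximated by tame fields, as in section 4.1. So Lemma 4 applies to the Gibbs measure, and the equilibrium mean of $H_O/n$ converges uniformly in $O$.

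This mean is bounded uniformly in $\lambda$ by (4). Integrating over $\lambda$, we find that $n^{-1}\log Z_{O,\epsilon}$ converges uniformly in $O$, where $Z_{O,\epsilon}=\int e^{-H_O-\epsilon|x|^2/2}dx$.

Let brackets denote the Gibbs average for $H_O$. Jensen's inequality gives

$$0\le\log Z_O-\log Z_{O,\epsilon}\le\tfrac\epsilon2\langle|x|^2\rangle .$$

Moreover $|x|^2-Cn\le H_O\le x\cdot\nabla H_O$, and $\langle x\cdot\nabla H_O\rangle=n$ by integration by parts. The difference is therefore $O(\epsilon n)$, and $n^{-1}\log Z_O$ converges uniformly in $O$.

Because the convergence is uniform, we may compute the limit from the Haar average

$$\int Z_O\,dO=\int a_L(|x|^2/n)\,a_E(|x|^2/n)\,dx. \tag{10}$$

Here $a_\bullet(G)$ is the mean of the local or spectral Boltzmann factor over the sphere $|x|^2=nG$. It is nonincreasing in $G$.

Each $\varphi_\bullet$ is finite, convex and differentiable on $\mathbb R$. For $\varphi_E$, differentiability holds because the maximizer is unique and has a locally bounded fourth moment. Testing with dilations of a fixed density gives $\varphi_\bullet(R)\ge-C_G-RG/2$ for every $G>0$. Hence $-2\varphi'_\bullet$ takes every positive value.

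Given $G$, choose $R$ with $-2\varphi_\bullet'(R)=G$. By the exponential Chebyshev inequality, the weight with the additional factor $e^{-R|x|^2/2}$ concentrates on any shell $\big||x|^2/n-G\big|\le\epsilon$. The Boltzmann factor therefore has integral $\exp n[s_\bullet(G)+O(\epsilon)+o(1)]$ over this shell. Divide by the volume of the shell, and use the monotonicity of $a_\bullet$ and the continuity of the concave function $s_\bullet$. We get

$$\frac1n\log a_\bullet(G)\to s_\bullet(G)-\tfrac12\log(2\pi eG),$$

locally uniformly in $G>0$.

In (10), small $G$ is negligible because $a_\bullet\le1$. Large $G$ is negligible because $H_O\ge|x|^2-Cn$. Laplace's method gives (3). ∎

### 5.2 A cube and a ball

**Corollary.** *Fix $\rho>0$. Let $Q_O$ be the cube $\max_a|x_a|\le1$, and let $D$ be the ball $\|x\|\le\rho\sqrt N$. Then $n^{-1}\log\operatorname{vol}(Q_O\cap D)$ converges, uniformly in $O$, to a number depending only on $\rho$. This number is the limit as $p\to\infty$ of (3) for $\beta=1$, $f=z^{2p}$ and $h=(u/\rho)^{2p}$.*

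*Proof.* Fix $0<\delta<1$. Integrating only over $(1-\delta)(Q_O\cap D)$ gives

$$Z_O\ge e^{-2n(1-\delta)^{2p}}(1-\delta)^n\operatorname{vol}(Q_O\cap D).$$

In the other direction, let $d$ denote Euclidean distance and put $\lambda=p\min(1,\rho^{-2})$. Then

$$H_O(x)\ge\lambda\,d(x,Q_O)^2+\lambda\,d(x,D)^2 .$$

Let $\gamma$ be the Gaussian law with density proportional to $e^{-\lambda|y|^2}$. For a symmetric convex body $K$ we have $\gamma(r+\delta K)\ge e^{-\lambda|r|^2}\gamma(\delta K)$. Take for $r$ the difference between $x$ and its nearest point in $K$. This gives

$$e^{-\lambda d(x,K)^2}\,\gamma(\delta K)\le\gamma\{y:\ x\in y+(1+\delta)K\}.$$

For large $p$ and $N$, both $\gamma(\delta Q_O)$ and $\gamma(\delta D)$ are at least $e^{-\delta n}$. By the Brunn–Minkowski inequality, translates of two symmetric convex bodies have the largest intersection when they are concentric. Multiplying the inequalities for $Q_O$ and $D$ and integrating over $x$, we obtain

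$$Z_O\le e^{2\delta n}(1+\delta)^n\operatorname{vol}(Q_O\cap D).$$

Now let $N\to\infty$, $p\to\infty$ and $\delta\to0$, in this order. ∎

### 5.3 A counterexample

*Proof of Theorem 3.* For $O=1$ we use a crystal, as in [2, 3]. Choose a prime $p\le N$ with $p\equiv1\pmod 4$ and $p/N\to1$. The Paley matrix, whose entries are the Legendre symbols of $i-k$ modulo $p$, is symmetric. Its off-diagonal entries are $\pm1$, and its eigenvalues are $\pm\sqrt p$ apart from one zero.

Multiply this matrix by $\sqrt q$ and pad it with zeros. The result $x^*$ has $H_O(x^*)=o(n)$, bounded components and $\|x^*\|\le\sqrt{qN}$. Expanding the polynomials gives

$$\mathbb EH_O(x^*+\beta^{-1/2}\eta)\le o(n)+Cn/\beta .$$

Jensen's inequality then gives $\log Z_O\ge-o(n)-Cn-\frac n2\log\beta$.

Now let $O$ be Haar distributed, and suppose that $H_O(x)\le e_*n$. Round the components of $x$ to $\pm\sqrt q$, and call the result $y$. We have $(z^2-q)^2\ge q(|z|-\sqrt q)^2$, so $|x-y|^2\le Ce_*n$. By the same inequality and that of Hoffman and Wielandt, the eigenvalue distribution $\mu$ of $y/\sqrt{qN}$ satisfies

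$$\int(|u|-1)^2d\mu\le Ce_*. \tag{11}$$

For each fixed choice of signs, $y$ has the law of $\sqrt{qn}\,\eta/|\eta|$. The ratio $|\eta|/\sqrt n$ tends to one and is independent of the direction of $\eta$. So for large $N$ the probability of (11) is at most twice the probability of the same event for $\eta/\sqrt N$, with a larger $C$.

As $e_*\to0$, the closed sets (11) decrease to the set of measures carried by $\{\pm1\}$. The rate function is infinite there. Since it is a good rate function, its infimum on (11) tends to infinity. For small $e_*$ and large $N$ the probability is therefore below $3^{-n}$. A union bound over the $2^n$ choices of signs gives $\min H_O\ge e_*n$ with probability tending to one. Finally,

$$Z_O(\beta)\le e^{-(\beta-1)e_*n}Z_O(1),\qquad Z_O(1)\le\Big(\int e^{-f}\Big)^n .\qquad∎$$

Consider the quartic model $f=mz^2/2+g_Lz^4$, $h=g_Eu^4$, with $g_L,g_E>0$. The quadratic term can be shared freely between $f$ and $h$. For $m<0$ this is therefore the model of Theorem 3, up to a constant, with $q=-m/(4g_L+4g_E)$. So the limiting free energy of the quartic model is independent of $O$ at all temperatures if and only if $m\ge0$.

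In the model of Theorem 3, the bound $e_*$ on the limiting dynamical energy holds for a typical basis. By Theorem 1 it holds for every basis, every cooling schedule and every fixed time.

## 6 Conclusions

For confining even polynomial potentials we have found the following.

- With Gaussian initial data and at fixed times, all orthonormal bases have the same large $N$ Langevin dynamics, at every temperature.
- After discretization in time, and with nonzero noise, this dynamics reduces to one spin and one free operator. Each supplies the memory kernel and the noise covariance of the other.
- For convex potentials of degree at least four, the resummed perturbative free energy is exact in every basis.
- For the quartic double well at low temperature the free energy depends on the basis, although the dynamics does not.

Evenness cannot be omitted altogether. With linear terms in $f$ and $h$, even the Gaussian model depends on the angle between $\sum_ae_a$ and the identity matrix. We have not treated times which grow with $N$. We have also not computed the free energy for non-convex potentials or for Ising spins.
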